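\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{convexagain}{Theorem 1}
\newtheorem*{rsiagain}{Theorem 2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\wstar}{\mathbf{w}_\star}
\newcommand{\fstar}{f_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\title{Short Convergence Proofs for a Stochastic Bundle Method\\ under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two convergence theorems for BORAT, the stochastic bundle method of Paren, Berrada, Poudel and Kumar. The harder theorem asserts linear convergence for smooth non-convex losses that satisfy the restricted secant inequality. Its original proof treats bundles of three pieces built from one mini-batch, and works through seven candidate solutions of a dual problem. We observe instead that every gradient entering the bundle lies in one convex set, the intersection of a ball and a half-space. Three one-line inequalities and an induction then prove the theorem. The argument covers every bundle size, allows a different mini-batch for each piece, and improves the constant in the exponent from $3/8$ to $1/2$. For convex Lipschitz losses, we obtain the rate from one telescoping sum, without duality or a case distinction. The printed statements contain a few slips, which we correct, and we show by example that each correction is needed.
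\end{abstract}

\section{Introduction}

When a model can fit its training data exactly, the minimum of every sample loss is known in advance, and an optimiser can use this to scale its steps. The BORAT algorithm of \citet{paren2022} does so by replacing the loss with a bundle: the maximum of zero and $N-1$ linearisations. Its authors state two main guarantees. One is a rate of $O(1/\sqrt{T})$ for convex Lipschitz losses, at any constant learning rate. The other is a linear rate for smooth losses that satisfy the Restricted Secant Inequality (RSI).

Both original proofs compute steps explicitly. In the convex case, the dual problem is compared with the one for $N=2$, whose solution has two regimes. In the non-convex case a linearisation need not lie below the loss, and the proof is much longer. It fixes $N=3$ and lists seven candidate dual solutions with their values. It then excludes three candidates and derives separate rates for three others. For general $N$ there would be $2^N-1$ candidates.

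In this work we avoid computing the step. A proximal step on a maximum of affine functions moves along a convex combination of their slopes. It therefore inherits any convex constraint that all the slopes satisfy, whatever the weights may be. The usual analysis of gradient descent under the RSI needs just two such constraints: an upper bound on a norm and a lower bound on an inner product. We check that both survive as the bundle grows.

\paragraph{Contributions}
\begin{itemize}
\item We prove the RSI theorem in less than a page, with no dual problem and no enumeration of cases (Appendix~\ref{app:rsi}).
\item The same proof covers every $N\geq2$, every closed convex feasible set and every sequence of samples. In particular it covers the re-sampling of mini-batches that BORAT uses in practice, which the original analysis leaves out.
\item We prove the convex Lipschitz theorem from two elementary inequalities, and halve its second term. These inequalities also give the smooth and strongly convex rates (Appendix~\ref{app:convex}).
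\end{itemize}
The algorithm and the form of the guarantees are due to \citet{paren2022}, whose arXiv version we follow. We assume none of their lemmas. Beyond standard inequalities, we use only the textbook facts recorded in Sections~\ref{sec:prelim} and~\ref{sec:alg}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Loss Function.}
Each sample or mini-batch $z\in\mathcal{Z}$ has a loss $\ell_z:\R^d\to[0,\infty)$, and the objective is $f(\w)=\E_z[\ell_z(\w)]$. For a convex loss that is not differentiable, $\nabla\ell_z$ denotes a subgradient. All such choices are taken to be measurable.

\paragraph{Problem Formulation.}
The task is to minimise $f$ over a closed convex set $\Omega\subseteq\R^d$, starting from $\w_0\in\Omega$. The Euclidean projection $\Pi_\Omega$ does not increase the distance to any point of $\Omega$.

\paragraph{Interpolation.}
Throughout, we assume perfect interpolation: some $\wstar\in\Omega$ has $\ell_z(\wstar)=0$ for all $z$. The minimum of $f$ is then $\fstar=0$. We write $R=\|\w_0-\wstar\|$.

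\paragraph{Smoothness.}
A loss is $\beta$-smooth if its gradient is $\beta$-Lipschitz on $\R^d$. Integration along a segment then gives
\begin{equation}\label{eq:descent}
\ell_z(\vu)\leq\ell_z(\w)+\ip{\nabla\ell_z(\w)}{\vu-\w}+\tfrac{\beta}{2}\|\vu-\w\|^2.
\end{equation}
Since $\wstar$ minimises $\ell_z$ over $\R^d$, the gradient vanishes there. Hence for all $\vu\in\R^d$,
\begin{equation}\label{eq:upper}
\|\nabla\ell_z(\vu)\|\leq\beta\|\vu-\wstar\|,
\qquad
\ell_z(\vu)\leq\tfrac{\beta}{2}\|\vu-\wstar\|^2.
\end{equation}

\section{The BORAT Algorithm}\label{sec:alg}

We first describe the proximal problem, and then the construction of the bundle. The learning rate $\eta>0$ and the bundle size $N\geq2$ are fixed.

\subsection{Primal Problem}
Let $\w_t$ be the current iterate. For a maximum $M$ of finitely many affine functions, define
\[
P_t(M)=\argmin_{\vu\in\R^d}\Big\{M(\vu)+\frac{1}{2\eta}\|\vu-\w_t\|^2\Big\}.
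\]
The minimiser exists and is unique by strong convexity. Every subgradient of $M$ is a convex combination of the slopes of its pieces \citep[Chapter~D]{hiriart2001}. The first-order optimality condition therefore reads
\begin{equation}\label{eq:opt}
P_t(M)=\w_t-\eta\vv,
\qquad
\vv\in\partial M\big(P_t(M)\big)\subseteq\conv\{\text{slopes of the pieces of }M\}.
\end{equation}

\subsection{Summary of Algorithm}
Iteration $t$ starts from $\hat\w_t^1=\w_t$. For $n=1,\dots,N-1$, it takes a sample $z_t^n$ and sets
\begin{align*}
L_t^n(\vu)&=\ell_{z_t^n}(\hat\w_t^n)+\ip{\nabla\ell_{z_t^n}(\hat\w_t^n)}{\vu-\hat\w_t^n},\\
M_t^n&=\max\{L_t^1,\dots,L_t^n\},\\
\hat\w_t^{n+1}&=P_t\big(\max\{M_t^n,0\}\big).
\end{align*}
The next iterate is $\w_{t+1}=\Pi_\Omega(\hat\w_t^N)$.

The first sample $z_t=z_t^1$ is drawn from the distribution of $z$, independently of earlier iterations. We make no assumption on the other samples. They may equal $z_t$, as in the analysis of \citet{paren2022}, or be drawn afresh, as in their experiments. As in their analysis, there is no momentum. Appendix~\ref{app:variants} covers two minor variants of the update that also appear in their paper.

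\section{Justification and Analysis}\label{sec:analysis}

We state the convex result first and the non-convex result second, with the numbering of \citet{paren2022}.

\begin{theorem}[Convex and Lipschitz]\label{th:convex}
Suppose that every $\ell_z$ is convex and $C$-Lipschitz. Then for all $N\geq2$, $\eta>0$ and $T\geq0$,
\begin{equation}\label{eq:convexrate}
\E\Big[f\Big(\frac{1}{T+1}\sum_{t=0}^T\w_t\Big)\Big]-\fstar
\leq\frac{CR}{\sqrt{T+1}}+\frac{R^2}{2\eta(T+1)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:convex}. The sampled loss is at most the value of the bundle after the step, plus $C$ times the length of the step. One telescoping sum bounds both the total of these values and the total of the squared lengths.

We now drop convexity. The loss $\ell_z$ satisfies the RSI over $\Omega$ with constant $\mu>0$ if
\begin{equation}\label{eq:rsi}
\ip{\nabla\ell_z(\w)}{\w-\wstar}\geq\mu\|\w-\wstar\|^2\qquad\text{for all }\w\in\Omega.
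\end{equation}

\begin{theorem}[RSI]\label{th:rsi}
Suppose that every $\ell_z$ is $\beta$-smooth and satisfies \eqref{eq:rsi}, and let $0<\eta\leq\mu/(2\beta^2)$. Then for every $N\geq2$, every sequence of samples and all $t,T\geq0$,
\begin{align}
\|\w_{t+1}-\wstar\|^2&\leq\big(1-\tfrac12\eta\mu\big)\|\w_t-\wstar\|^2,\label{eq:contraction}\\
f(\w_{T+1})-\fstar&\leq\tfrac{\beta}{2}\exp\big(-\tfrac12\eta\mu(T+1)\big)R^2.\label{eq:rsirate}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:rsi}. With $r=\|\w_t-\wstar\|$, it considers the convex set
\[
G=\big\{\vv\in\R^d:\ \|\vv\|\leq\beta r,\ \ \ip{\vv}{\w_t-\wstar}\geq\tfrac{\mu}{2}r^2\big\}.
\]
For any $\vv\in G$, the point $\w_t-\eta\vv$ has three properties. It is closer to $\wstar$ by the required factor, the gradient of every loss at that point is again in $G$, and the first linearisation is non-negative there. The second property keeps the slopes of the linearisations in $G$ as the bundle grows. The third shows that the zero piece does not affect the step.

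\paragraph{Comparison with the Original Statements.}
The original Theorem~1 has $\eta$ in place of our $2\eta$. Its statement omits the expectation, which its proof takes. The original Theorem~2 assumes $\eta\leq\hat\eta=\min\{\frac{1}{4\beta},\frac{1}{4\mu},\frac{\mu}{2\beta^2}\}$, and its conclusion is printed as
\begin{equation}\label{eq:printed}
f(\w_{T+1})-\fstar\leq\exp\big(-\tfrac38\hat\eta\mu T\big)R^2.
\end{equation}
The calculation behind it yields a factor $1-\frac38\eta\mu$ per step for the squared distance. Accordingly, the exponent in \eqref{eq:printed} should contain $\eta$ rather than $\hat\eta$, and the passage to function values costs a factor $\beta/2$. The definition of the RSI is also misprinted there; \eqref{eq:rsi} is the form used in the original proof. Appendix~\ref{app:examples} shows that the statements fail without these corrections.

Theorem~\ref{th:rsi} implies the corrected bound $\frac{\beta}{2}\exp(-\frac38\eta\mu T)R^2$ for every $\eta\leq\hat\eta$, and uses only one of the three restrictions on $\eta$. For $\eta=\hat\eta$ it also implies \eqref{eq:printed} exactly as printed once $\hat\eta\mu(T+4)\geq8\log(\beta/2)$, which holds for every $T$ if $\beta\leq2$.

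\section{Related Work}

\paragraph{Bundle Methods.}
Rates for deterministic proximal bundle methods are given by \citet{diaz2021} for convex problems and by \citet{liao2025} for weakly convex ones. Those methods refine the model until a descent test is passed, whereas BORAT always moves after a fixed number of linearisations. For BORAT with $N>2$ under the RSI, the only earlier proof we know is that of \citet{paren2022}. It is carried out for $N=3$, $\Omega=\R^d$ and one mini-batch per iteration. The case $N=2$ is the ALI-G algorithm, which \citet{berrada2020} analyse both for convex losses and under the RSI.

\paragraph{The Restricted Secant Inequality.}
The RSI was introduced by \citet{zhang2013}. Together with an upper bound on the gradient norm, it gives a linear rate for gradient descent by expanding a square; see \citet[Proposition~1]{guille2022}. Our inequality \eqref{eq:a} is that computation with $\mu/2$ in place of $\mu$. The growth bound \eqref{eq:growth} is also known \citep[Remark~2.2]{guille2022}. What we add is that the construction of the bundle preserves $G$, so that the computation for gradient descent applies to the whole bundle step.

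\paragraph{Extra-Gradient Methods.}
\citet{vaswani2019} prove a linear rate for the stochastic extra-gradient method under interpolation and the RSI. An extra-gradient step is one of the cases in the original proof of Theorem~\ref{th:rsi}. For that particular update, with one sample used twice, their analysis permits larger learning rates than ours.

\paragraph{Model-Based Methods.}
The closest earlier argument for Theorem~\ref{th:convex} is that of \citet{asi2019}; see also \citet{davis2019}. Our inequality \eqref{eq:three} is the standard three-point inequality, which is Lemma~3.3 in the arXiv version of \citet{asi2019}. Their Lemma~3.4 also combines it with the linearisation at the current iterate, but leaves an error $\eta^2\|\nabla\ell_{z_t}(\w_t)\|^2$ in every step. Under interpolation, their Lemma~4.1 bounds the progress through the truncated Polyak step size. This brings in the two regimes that \citet{paren2022} also have to separate. More recently, \citet{schaipp2026} start from the three-point inequality and evaluate the truncated model in closed form. Our simplification here is a modest one: we keep the two non-negative terms of that inequality and sum them separately, so that neither a closed form nor a case distinction is needed.

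\section{Discussion}

Both guarantees for BORAT follow from the optimality condition \eqref{eq:opt}, without knowing which pieces of the bundle are active. For convex losses it is enough that the bundle is non-negative, vanishes at $\wstar$ and contains the linearisation at $\w_t$. Under the RSI it is enough that the gradients stay in $G$. This is why the bundle size and the choice of the additional samples play no part in the proofs.

For the same reason, our bounds, like the original ones, do not improve with $N$. The proof of Theorem~\ref{th:rsi} also shows that the zero piece never changes the step in that range of learning rates. The robustness to large learning rates that \citet{paren2022} observe on neural networks therefore needs a different explanation.

\appendix

\section{Convex Results}\label{app:convex}

\subsection{Convex and Lipschitz}

\begin{convexagain}[Convex and Lipschitz]
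If every $\ell_z$ is convex and $C$-Lipschitz, then \eqref{eq:convexrate} holds for all $N\geq2$, $\eta>0$ and $T\geq0$.
\end{convexagain}

\begin{proof}
Let $M=\max\{M_t^{N-1},0\}$ be the final bundle of iteration $t$, and put
\[
\vu_t=P_t(M),\qquad m_t=M(\vu_t)\geq0,\qquad s_t=\|\vu_t-\w_t\|,\qquad\vg_t=\nabla\ell_{z_t}(\w_t).
\]
By convexity each linearisation lies below its loss, so $M(\wstar)=0$. By \eqref{eq:opt}, the vector $(\w_t-\vu_t)/\eta$ is a subgradient of $M$ at $\vu_t$. Hence
\begin{equation}\label{eq:subgrad}
2\eta m_t\leq2\ip{\w_t-\vu_t}{\vu_t-\wstar}=\|\w_t-\wstar\|^2-\|\vu_t-\wstar\|^2-s_t^2.
\end{equation}
Using $\w_{t+1}=\Pi_\Omega(\vu_t)$ for the first line and $L_t^1(\vu_t)\leq m_t$ for the second, we get
\begin{align}
2\eta m_t+s_t^2&\leq\|\w_t-\wstar\|^2-\|\w_{t+1}-\wstar\|^2,\label{eq:three}\\
\ell_{z_t}(\w_t)&\leq m_t+\|\vg_t\|\,s_t.\label{eq:first}
\end{align}
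Summing \eqref{eq:three} gives $\sum_t m_t\leq R^2/(2\eta)$ and $\sum_t s_t^2\leq R^2$. Since $\|\vg_t\|\leq C$, inequality \eqref{eq:first} and Cauchy--Schwarz give
\[
\sum_{t=0}^T\ell_{z_t}(\w_t)\leq\frac{R^2}{2\eta}+CR\sqrt{T+1}.
\]
As $z_t$ is independent of $\w_t$, we have $\E[\ell_{z_t}(\w_t)]=\E[f(\w_t)]$. Take expectations, divide by $T+1$ and apply Jensen's inequality to $f$.
\end{proof}

\subsection{Smooth and Strongly Convex}

The other convex rates derived in the appendix of \citet{paren2022} follow from the same two inequalities. Small and large learning rates can be treated together.

\begin{theorem}[Convex and Smooth]
Suppose that every $\ell_z$ is convex and $\beta$-smooth. Let $N\geq2$, $\eta>0$ and $K=\max\{1/\eta,2\beta\}$. Then
\[
\E\Big[f\Big(\frac{1}{T+1}\sum_{t=0}^T\w_t\Big)\Big]-\fstar\leq\frac{KR^2}{T+1}.
\]
If every $\ell_z$ is also $\alpha$-strongly convex, then $f(\w_T)-\fstar\leq\frac{\beta}{2}\exp\big(-\frac{\alpha T}{2K}\big)R^2$ for every sequence of samples.
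\end{theorem}

\begin{proof}
Inequalities \eqref{eq:three} and \eqref{eq:first} did not use the Lipschitz assumption. Applying \eqref{eq:descent} with $\w=\w_t$ and $\vu=\w_t-\vg_t/\beta$, and using $\ell_{z_t}(\vu)\geq0$, gives $\|\vg_t\|^2\leq2\beta\ell_{z_t}(\w_t)$. Therefore
\[
\|\vg_t\|\,s_t\leq\frac{\|\vg_t\|^2}{4\beta}+\beta s_t^2\leq\tfrac12\ell_{z_t}(\w_t)+\beta s_t^2.
\]
By \eqref{eq:first} and then \eqref{eq:three},
\[
\ell_{z_t}(\w_t)\leq2m_t+2\beta s_t^2\leq K\big(\|\w_t-\wstar\|^2-\|\w_{t+1}-\wstar\|^2\big).
\]
Summing and concluding as before proves the first claim. Under strong convexity, $\ell_{z_t}(\w_t)\geq\frac{\alpha}{2}\|\w_t-\wstar\|^2$, so each iteration multiplies the squared distance by at most $1-\alpha/(2K)$. The second claim follows from \eqref{eq:upper}.
\end{proof}

\section{Non-Convex Results}\label{app:rsi}

\begin{rsiagain}[RSI]
If every $\ell_z$ is $\beta$-smooth and satisfies \eqref{eq:rsi}, and $0<\eta\leq\mu/(2\beta^2)$, then \eqref{eq:contraction} and \eqref{eq:rsirate} hold for every $N\geq2$ and every sequence of samples.
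\end{rsiagain}

\begin{proof}
Translate so that $\wstar=0$. Fix $t$, and write $\w=\w_t$ and $r=\|\w\|$. The set
\[
G=\big\{\vv\in\R^d:\ \|\vv\|\leq\beta r,\ \ \ip{\vv}{\w}\geq\tfrac{\mu}{2}r^2\big\}
\]
is convex. By \eqref{eq:upper} and \eqref{eq:rsi}, it contains $\nabla\ell_z(\w)$ for every $z$. The segment from $0$ to $\w$ lies in $\Omega$, so \eqref{eq:rsi} also gives
\begin{equation}\label{eq:growth}
\ell_z(\w)=\int_0^1\ip{\nabla\ell_z(s\w)}{\w}\,ds\geq\int_0^1\mu s r^2\,ds=\tfrac{\mu}{2}r^2.
\end{equation}

Let $\vu=\w-\eta\vv$ with $\vv\in G$. Then $\|\vu-\w\|\leq\eta\beta r$. Since $\eta\beta^2\leq\mu/2$, we have for every $z$
\begin{align}
\|\vu\|^2&\leq r^2-\eta\mu r^2+\eta^2\beta^2r^2\leq\big(1-\tfrac12\eta\mu\big)r^2,\label{eq:a}\\
\ip{\nabla\ell_z(\vu)}{\w}&\geq\ip{\nabla\ell_z(\w)}{\w}-\beta\|\vu-\w\|\,r\geq\mu r^2-\eta\beta^2r^2\geq\tfrac{\mu}{2}r^2,\label{eq:b}\\
L_t^1(\vu)&\geq\ell_{z_t}(\w)-\|\nabla\ell_{z_t}(\w)\|\,\|\vu-\w\|\geq\tfrac{\mu}{2}r^2-\eta\beta^2r^2\geq0.\label{eq:c}
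\end{align}
By \eqref{eq:upper} and \eqref{eq:a}, $\|\nabla\ell_z(\vu)\|\leq\beta\|\vu\|\leq\beta r$. With \eqref{eq:b}, this shows that $\nabla\ell_z(\vu)\in G$.

We now show by induction that $\hat\w_t^{n+1}\in\w-\eta G$ for $n=1,\dots,N-1$. Each of the points $\hat\w_t^1,\dots,\hat\w_t^n$ equals $\w$ or, by the induction hypothesis, lies in $\w-\eta G$. So the slopes of $L_t^1,\dots,L_t^n$ lie in $G$. As $G$ is convex, \eqref{eq:opt} places $\vu=P_t(M_t^n)$ in $\w-\eta G$, and \eqref{eq:c} gives $M_t^n(\vu)\geq0$. Replacing $M_t^n$ by $\max\{M_t^n,0\}$ thus leaves the proximal objective unchanged at its minimiser $\vu$, and lowers it nowhere. Hence $\hat\w_t^{n+1}=\vu$, which completes the induction.

In particular \eqref{eq:a} holds for $\vu=\hat\w_t^N$. Projecting onto $\Omega$ does not increase the norm, which proves \eqref{eq:contraction}. Iterating this bound, with $1-x\leq e^{-x}$, and applying \eqref{eq:upper} gives \eqref{eq:rsirate}.
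\end{proof}

\section{Additional Results}

Nothing in this appendix is needed for the proofs above.

\subsection{Variants of the Update}\label{app:variants}

\paragraph{Intermediate Points without the Zero Piece.}
One formula of \citet{paren2022} defines the intermediate points as $\hat\w_t^{n+1}=P_t(M_t^n)$ for $n<N-1$. Appendix~\ref{app:convex} does not depend on where the additional linearisations are taken. In the setting of Appendix~\ref{app:rsi}, the induction shows that the two rules give the same points.

\paragraph{Minimising over $\Omega$.}
Their primal problem is written over $\Omega$, while their algorithm and proofs minimise over $\R^d$ and then project. Our results hold for either choice. For the minimiser $\vu$ over $\Omega$, the optimality condition is $\vu=\Pi_\Omega(\w_t-\eta\vv)$ for some $\vv\in\partial M(\vu)$. Then
\[
\|\vu-\wstar\|\leq\|\w_t-\eta\vv-\wstar\|,\qquad\|\vu-\w_t\|\leq\eta\|\vv\|.
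\]
So \eqref{eq:a}--\eqref{eq:c} hold for projections of points of $\w-\eta G$ as well, and the same induction applies with these points included. The projection inequality $\ip{\w_t-\eta\vv-\vu}{\vu-\wstar}\geq0$ gives $\eta\ip{\vv}{\vu-\wstar}\leq\ip{\w_t-\vu}{\vu-\wstar}$, so \eqref{eq:subgrad} also remains valid.

\subsection{Necessity of the Corrections}\label{app:examples}

In each example $\Omega=\R$, $\wstar=0$ and $N\geq2$ is arbitrary.

\paragraph{The Expectation.}
Let the losses $0$ and $|w|$ be equally likely, and let $w_0=1$. With positive probability, the first $T$ iterations draw only the zero loss. The averaged iterate then has $f=1/2$, while the bound of Theorem~\ref{th:convex} tends to zero with $T$.

\paragraph{The Definition of the RSI.}
The printed condition is $\ip{\nabla\ell_z(\w)}{\w-\wstar}\leq\mu\|\w-\wstar\|$. The $1$-smooth loss $1-\cos w$ satisfies it with $\mu=1$. Started at $w_0=\pi$, the algorithm never moves and $f$ stays equal to $2$.

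\paragraph{The Prefactor and the Exponent.}
Take the single loss $\beta w^2/2$ and $w_0=1$, so that $\mu=\beta$, $\hat\eta=1/(4\beta)$ and $R=1$. For $\eta\leq\hat\eta$, Appendix~\ref{app:rsi} shows that $|w_{t+1}-w_t|\leq\eta\beta|w_t|$. Hence
\[
f(w_{T+1})\geq\tfrac{\beta}{2}(1-\eta\beta)^{2T+2},
\]
whereas the right-hand side of \eqref{eq:printed} is $e^{-3T/32}$. Fix $T\geq1$. With $\eta=\hat\eta$, the lower bound is $\frac{\beta}{2}(3/4)^{2T+2}$, so a prefactor proportional to $\beta$ is needed. With $\beta$ fixed and $\eta\to0$, the lower bound tends to $\beta/2$, which exceeds $\frac{\beta}{2}e^{-3T/32}$. So even with the prefactor $\beta/2$, the exponent cannot use $\hat\eta$ in place of $\eta$.

\begin{thebibliography}{11}

\bibitem[Asi and Duchi(2019)]{asi2019}
Hilal Asi and John C. Duchi.
\newblock Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity.
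\newblock \emph{SIAM Journal on Optimization}, 2019. arXiv:1810.05633.

\bibitem[Berrada et~al.(2020)]{berrada2020}
Leonard Berrada, Andrew Zisserman, and M. Pawan Kumar.
\newblock Training neural networks for and by interpolation.
\newblock \emph{International Conference on Machine Learning}, 2020. arXiv:1906.05661.

\bibitem[Davis and Drusvyatskiy(2019)]{davis2019}
Damek Davis and Dmitriy Drusvyatskiy.
\newblock Stochastic model-based minimization of weakly convex functions.
\newblock \emph{SIAM Journal on Optimization}, 2019.

\bibitem[D\'iaz and Grimmer(2021)]{diaz2021}
Mateo D\'iaz and Benjamin Grimmer.
\newblock Optimal convergence rates for the proximal bundle method.
\newblock arXiv:2105.07874, 2021.

\bibitem[Guille-Escuret et~al.(2022)]{guille2022}
Charles Guille-Escuret, Adam Ibrahim, Baptiste Goujaud, and Ioannis Mitliagkas.
\newblock Gradient descent is optimal under lower restricted secant inequality and upper error bound.
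\newblock \emph{Neural Information Processing Systems}, 2022. arXiv:2203.00342.

\bibitem[Hiriart-Urruty and Lemar\'echal(2001)]{hiriart2001}
Jean-Baptiste Hiriart-Urruty and Claude Lemar\'echal.
\newblock \emph{Fundamentals of Convex Analysis}.
\newblock Springer, 2001.

\bibitem[Liao and Zheng(2025)]{liao2025}
Feng-Yi Liao and Yang Zheng.
\newblock A proximal descent method for minimizing weakly convex optimization.
\newblock arXiv:2509.02804, 2025.

\bibitem[Paren et~al.(2022)]{paren2022}
Alasdair Paren, Leonard Berrada, Rudra P. K. Poudel, and M. Pawan Kumar.
\newblock A stochastic bundle method for interpolating networks.
\newblock \emph{Journal of Machine Learning Research}, 23(15):1--57, 2022. arXiv:2201.12678.

\bibitem[Schaipp et~al.(2026)]{schaipp2026}
Fabian Schaipp, Robert M. Gower, and Adrien Taylor.
\newblock Step-size stability in stochastic optimization: A theoretical perspective.
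\newblock \emph{International Conference on Machine Learning}, 2026. arXiv:2602.09842.

\bibitem[Vaswani et~al.(2019)]{vaswani2019}
Sharan Vaswani, Aaron Mishkin, Issam Laradji, Mark Schmidt, Gauthier Gidel, and Simon Lacoste-Julien.
\newblock Painless stochastic gradient: Interpolation, line-search, and convergence rates.
\newblock \emph{Neural Information Processing Systems}, 2019. arXiv:1905.09997.

\bibitem[Zhang and Yin(2013)]{zhang2013}
Hui Zhang and Wotao Yin.
\newblock Gradient methods for convex minimization: Better rates under weaker conditions.
\newblock arXiv:1303.4645, 2013.

\end{thebibliography}

\end{document}
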